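# The Power of Private Mixup: A Noise Threshold between Local and Central Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Private mixup publishes secret random linear combinations of feature vectors, perturbed by Gaussian noise. It has been proposed as a general-purpose rival to task-specific training such as DPSGD, and much effort has gone into choosing the mixing weights. We characterize the statistical power of the whole family. The weights may follow any law, with arbitrary dependence on each other and on the labels.

If the noise exceeds a level sufficient for privacy by any fixed factor larger than one, mixup is polynomially equivalent in sample size to *non-interactive local* differential privacy. Publishing a noisy subsample, with no mixing, is then already as powerful as any mixing rule. When the released rows are drawn independently, as in DPMix and NeuroMixGDP, no extra noise is needed and the simulation is quasi-polynomial. As a result, linear classification from mixup releases can require exponentially more data than DPSGD.

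For general weights the extra noise cannot be dropped. At the exact noise level, and with unrestricted output size, mixup of two-dimensional features simulates *every central* differentially private algorithm with polynomial sample overhead.

## 1 Introduction

The purpose of private data release is to spend a privacy budget once and let analysts choose their models afterwards. Mixup is a simple way to attempt this. DPMix [2] releases noisy averages of random groups of records. NeuroMixGDP, by Li, Cao and Yao [1], averages pretrained features instead, optimizes the mixup degree for linear regression, and adds a class-aware Hierarchical Sampling (HS) rule. Its experiments suggest that such a release can outperform DPSGD.

Each of these methods publishes $MX+Z$, where $X$ is the feature matrix, $M$ is a secret random matrix and $Z$ is Gaussian noise. Existing analyses fix one law for $M$, and usually one estimator. They leave open what the best possible mixup can learn.

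The difficulty is that $M$ is hidden and correlated across records. The data of one user can expose or conceal the weights of another, and conditioning on $M$ destroys privacy. Lower bounds for local, robust shuffle and pan-private protocols [3, 4] therefore do not apply. **Our contributions are the following.**

First, we show that privacy itself forces a mixup release to depend on the data distribution essentially through its low-order moments (Theorem 3.1). The idea is to move one record in a direction orthogonal to all the data. Privacy against this move controls that record's weights even *given the rest of the release*. A little extra noise transfers this control to moves in every direction.

Second, we deduce that mixup and non-interactive local privacy simulate each other (Theorem 3.4). This gives an exponential separation from DPSGD that holds for every fixed feature extractor (Corollary 3.5).

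Third, we show that the extra noise is necessary. Without it, a suitable mixing law can evaluate an arbitrary function of a group of records, and mixup becomes as powerful as a trusted curator (Theorem 4.1).

In summary, the power of private mixup drops from central to local as soon as the noise is raised by a constant factor. Section 5 also shows that the privacy guarantee stated for HS in [1] does not hold, which bears on the comparison with DPSGD reported there.

## 2 Mixup Schemes: Hidden Weights and Moment Distance

Throughout, $B^d$ is the Euclidean unit ball and TV is total variation distance. Vectors, matrices and tensors carry the Euclidean norm. We take $0<\epsilon\le1$, $0<\delta<1$ and $0<\beta\le1/2$. The letters $C,c$ denote positive absolute constants.

**Arbitrary mixing weights.**

**Definition 2.1.** A *mixup scheme* with $n$ records, $T$ rows and $K$ classes assigns to each label vector $y\in[K]^n$ a joint law for a matrix $M\in\mathbb R^{T\times n}$ and a side output $R$. Given $X\in\mathbb R^{n\times d}$, its release at *noise level* $s\ge1$ is
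$$\mathsf M_s(X,y)=(MX+sZ,\ R),$$
where $Z$ is an independent standard Gaussian matrix.

- The scheme is *$(\epsilon,\delta)$-private* if, for every $d$, $\mathsf M_1$ is $(\epsilon,\delta)$-differentially private (DP) on $(B^d\times[K])^n$ under replacement of one record.
- It has *independent rows* if $R=(R_1,\dots,R_T)$ and the pairs $(M_{t,\cdot},R_t)$ are independent for each $y$.

We write $\mathsf M_s[P]$ for the law of the release on $n$ i.i.d. records from $P$.

In NeuroMixGDP, $M$ is a rescaled Bernoulli matrix and $R$ holds the noisy mixed labels. DPMix, random-weight mixup, HS and Gaussian sketching with fixed noise also have independent rows. Shuffling and random orthogonal masks are schemes with dependent rows. Privacy analyses based on an $\ell_2$ clipping bound hold in every dimension, as the definition requires.

The *unmixed scheme* samples $T$ records without replacement. It releases a fixed multiple of each sampled feature vector, and each one-hot label, with Gaussian noise.

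**Arbitrary feature extractors.**

**Definition 2.2.** Let $\mathcal Z$ be a finite domain of raw records. An *encoder* $\Phi$ maps each record, independently, to a possibly random point of $B^d\times[K]$. It is fixed before the private data are seen. We write $\Phi P$ for the law of an encoded sample from $P$.

**Definition 2.3.** One mechanism *simulates* another within $\beta$ if a fixed post-processing of the first is within TV distance $\beta$ of the second whenever both are run on i.i.d. samples from the same distribution on $\mathcal Z$. Their sample sizes may differ.

In a *non-interactive local protocol*, each user sends one message through an $\epsilon$-DP randomizer chosen in advance.

**Comparing moments.**

**Definition 2.4.** For distributions $P,Q$ on $B^d\times[K]$, put
$$m_{k,y}=\int x^{\otimes k}\,\mathbf 1[y'=y]\,d(P-Q)(x,y'),\qquad \rho_y^2=\sum_{k\ge0}2^{-k-1}\|m_{k,y}\|^2 .$$
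Their *moment distance* is $\rho(P,Q)=(\sum_y\rho_y^2)^{1/2}$.

This is the maximum mean discrepancy for the kernel $\mathbf 1[y=y']/(2-\langle x,x'\rangle)$. Moments of order $k$ and higher contribute only $O(2^{-k/2})$.

## 3 Moment Bounds and Local Simulation

### 3.1 What a Private Release Can Reveal

The following bounds do not depend on the feature dimension. The first two do not depend on the output size either. The proof is in Appendix C.

**Theorem 3.1.** *Consider an $(\epsilon,\delta)$-private scheme and distributions $P,Q$ on $B^d\times[K]$. Let $\omega=\sqrt K\rho(P,Q)$ and $\Delta_s=\mathrm{TV}(\mathsf M_s[P],\mathsf M_s[Q])$.*

*(a) If $s\ge\sqrt3$, then $\Delta_s\le n(5\epsilon\omega+6\delta)$.*

*(b) If $1<s\le2$, then $\Delta_s\le Cn(\omega+\delta)^{\theta}$, where $\theta=2^{-\lceil36/(s-1)\rceil}$.*

*(c) If the rows are independent, then for every integer $l\ge1$,*
$$\Delta_1\le Cn\left(\delta+2^{-l}+(3T/\delta)^{3l}\omega\right).$$

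**Remark 3.2.** Parts (a) and (b) also hold under $\mu$-Gaussian DP (GDP) [5] with $\mu\le1$, on setting $\epsilon=\mu$ and $\delta=0$. See Appendix C.1.

Shrinking the data is equivalent to raising the noise. Part (a) therefore also constrains arbitrary schemes at $s=1$.

**Corollary 3.3.** *For every $k\ge1$ there are $k+1$ points in $[-1,1]$, a distribution on them, and two binary labelings with the following property. Suppose an $(\epsilon,1/(24n))$-private scheme is run at $s=1$ on these features, and supports classification with expected error at most $1/4$ under both labelings. Then $n\ge2^{k/2}/(40\epsilon)$.*

If the same points are first encoded as orthonormal vectors, signed by their labels, one noisy average solves the problem with polynomially many records. A simplex-like feature map can thus give an exponential gain that no mixing rule or downstream model can replace. This supports the emphasis on features in [1].

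### 3.2 Characterizing the Power of Mixup

**Problem Setup.** Theorem 3.1 gives a resolution $\tau$ such that $\rho(P,Q)\le\tau$ implies $\Delta_s\le\beta/2$. There are three regimes.

| Regime | Weights and noise | Condition on $\delta$ | $\sqrt K\,\tau$ |
|---|---|---|---|
| (a) | arbitrary, $s\ge\sqrt3$ | $\delta\le c\beta/n$ | $c\beta/n$ |
| (b) | arbitrary, $1<s\le2$ | $\delta\le(c\beta/n)^{1/\theta}$ | $(c\beta/n)^{1/\theta}$ |
| (c) | independent rows, $s=1$ | $\delta\le c\beta/n$ | $(nT/\beta)^{-C\log(n/\beta)}$ |

For (c), raise $\delta$ to $c\beta/n$ and take $l=\lceil\log_2(n/(c\beta))\rceil$.

**Main Result.** The next theorem and both corollaries are proved in Appendix D.

**Theorem 3.4.** *In each regime, any $(\epsilon,\delta)$-private scheme with any encoder is simulated within $\beta$ by each of the following.*

*(i) A non-interactive $\epsilon$-local protocol with $C\epsilon^{-2}\tau^{-4}\log(2|\mathcal Z|/\beta)$ users.*

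*(ii) The unmixed scheme with the same encoder and noise level. For any fixed $a>0$ it can be made $(\epsilon,N^{-a})$-private with $N=\big(\log(2|\mathcal Z|/\beta)/(\epsilon\tau)\big)^{O_{a,s}(1)}$ records.*

*Conversely, every non-interactive $1$-local protocol with $N$ users is simulated within $\beta$ by an $(\epsilon,\delta)$-private scheme at level $s$, with a suitable encoder and $\mathrm{poly}(N,s,1/\epsilon,1/\beta,\log|\mathcal Z|,\log(1/\delta))$ records.*

The messages in (i) depend on the encoder but not on the mixing law. One local transcript therefore serves for all schemes of a given size. Part (ii) shows that, in regimes (a) and (b), the choice of degree, weights and sampling rule changes sample complexity only polynomially.

**Corollary 3.5.** *Consider learning halfspaces of margin $\gamma$ on $\{\pm1\}^D$, with $D=\lceil\gamma^{-11/5}\rceil$, to expected error $1/8$ from a mixup release. Take $\beta=1/8$ in the table. For every encoder and all sufficiently small $\gamma$,*
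$$nK\ge\exp(c_s\gamma^{-1/5})\ \text{ in regimes (a), (b)},\qquad nTK\ge\exp(c\gamma^{-1/10})\ \text{ in regime (c)},$$
*where $c_s>0$ depends only on $s$.*

**Comparison with DPSGD and with Theorem 3.2 in [1].** DPSGD on the hinge loss solves this problem with $\mathrm{poly}(1/\gamma,1/\epsilon,\log(1/\delta))$ records [6]. Mixup is therefore not a general substitute for private training, even for linear classifiers. Theorem 3.2 in [1] concerns least squares, which needs only second moments. Theorem 3.1 shows that this reliance on low-order moments belongs to the release itself.

## 4 Universality at the Exact Noise Level

One might expect the condition $s>1$ to be an artifact of the proof. The following theorem, proved in Appendix E, shows otherwise.

**Theorem 4.1.** *Let $\mathcal A:\mathcal Z^{n_0}\to\mathcal O$ be any $(1,c\beta^2/n_0)$-DP algorithm with finite output set. For every $\epsilon,\delta$ there are an encoder into $B^2$, with $K=1$, and an $(\epsilon,\delta)$-private scheme with*
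$$n\le C\,\frac{n_0^2}{\beta^2\epsilon^2}\,\log\frac2\delta\,\log\frac{2|\mathcal O|}{\beta}$$
*whose release at $s=1$ simulates $\mathcal A$ within $\beta$. The number of rows is finite, but no polynomial bound on it is claimed.*

For each possible content of a group of records, we build a mixing matrix whose output has maximal norm only on that content. Each matrix is used very rarely and at very high amplitude, so only the matching one leaves a statistical trace. The position of the trace is a private vote for an arbitrary function of the group.

**Remark 4.2.** Parities on $D$ bits can be learned centrally from $O(D)$ records, whereas non-interactive local protocols need $2^{\Omega(D)}$ [3]. With $K=1$ and $\delta=2^{-D}$, mixup thus learns parities from $\mathrm{poly}(D)$ records at $s=1$. It needs $2^{\Omega_s(D)}$ records at every fixed $s>1$.

## 5 Attacking Hierarchical Sampling

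For each row, HS activates each class with probability $p$. It then includes each record of an active class with probability $m/(np)$. In [1] it is assigned the same guarantee as Poisson sampling at rate $m/n$, with a feature noise multiplier $\sigma_x$ that does not depend on $p$.

The argument there treats the inclusion of a record as independent of the other records. However, its classmates reveal which rows are active. This weakness of cluster sampling was identified by Bun et al. [7].

**Proposition 5.1.** *Let $T=n\to\infty$ and $m=\nu\sqrt n$, with $\nu,p,\sigma_x$ fixed. There are neighboring datasets on which a statistic of the HS release converges to $\mathcal N(0,1)$ and $\mathcal N(\nu/(\sigma_x\sqrt p),1)$, respectively. Hence HS is not asymptotically $\mu$-GDP if $p<\nu^2/(\mu\sigma_x)^2$.*

The proof is in Appendix F. With the calibration of [1] at $\lambda=1$ and $\nu=\mu$, the guarantee fails for every $p<(\ln2)/2$. The reported advantage of HS over DPSGD is therefore not established at equal privacy. The Poisson version is unaffected, and Section 3 applies to HS once it is correctly calibrated.

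## 6 Conclusion

With any fixed margin in the noise, private mixup has the power of non-interactive local privacy, and with independent rows it has little more even without that margin. General mixing laws reach the full power of central privacy, but only in a way that a small increase in noise destroys. Large improvements in practical mixup must therefore come from better features or from interaction with the data.

## Appendix A. Related Works

### A.1 Mixing and Sketching

Privacy and utility have been analyzed for particular mixing laws [1, 2] and for Gaussian and fast sketches [9, 10]. Carlini et al. [11] prove impossibility results for instance encodings under other privacy notions. We know of no earlier characterization that covers arbitrary hidden mixing matrices.

### A.2 Local and Intermediate Trust Models

Non-interactive local privacy corresponds to non-adaptive statistical queries [3], and its query-release error is governed by factorization norms [14]. Single-message shuffling reduces to the local model [12]. Unrestricted, non-robust shuffling of nonlinear encodings is universal [13].

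The closest lower bound is that of Cheu and Ullman [4], whose record-by-record hybrid argument we follow. They need a streaming implementation with a private internal state. Correlated weights need not admit one, and Theorem 4.1 shows that their parity lower bound fails for mixup at $s=1$. Lemma C.1 replaces the private state.

### A.3 Tools

Hermite expansions of Gaussian mixtures are standard in moment matching [15]. Appendix D uses a variant of the randomizer of [16] and the projection idea of [17]. Lemma E.1 is the privacy-to-replicability reduction of [18], which we reprove in the form we need. The rare-sampling limit in Appendix E is of the kind that underlies GDP [5].

We quote two facts.

- **Subsampling [19].** Running an $(\epsilon_0,\delta_0)$-DP algorithm on a fraction $q$ of the records, sampled without replacement, is $(\ln(1+q(e^{\epsilon_0}-1)),q\delta_0)$-DP.
- **Rényi conversion [20].** If the Rényi divergence $D_\lambda(P\|Q)$ is at most $r$, then $P(E)\le e^{r+\ln(1/\delta)/(\lambda-1)}Q(E)+\delta$ for every event $E$.

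## Appendix B. Limitations

The simulations concern sample size and need not be computationally efficient. The exponent $\theta$ is very small near $s=1$, and we have not optimized constants. Polynomial equivalence leaves room for practically important gains from mixing.

The model excludes encoders and noise levels fitted to the private data. The lower bounds are worst-case over distributions, so they do not preclude success on tasks that a pretrained encoder suits.

One case remains open: dependent rows at exactly $s=1$ with polynomial output size.

## Appendix C. Proof of Theorem 3.1

Fix an index $i$, all other records, and a test $\psi$ with values in $[0,1]$. Let $f(x,y)$ be the expectation of $\psi(\mathsf M_s)$ when record $i$ equals $(x,y)$. This is defined and continuous for all $x\in\mathbb R^d$. Let $W$ be column $i$ of $M$, and put $\pi=P-Q$. Replacing records one at a time gives
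$$\Delta_s\le n\sup\Big|\int f\,d\pi\Big|,\tag{1}$$
where the supremum is over the choices just made. Both $\int f\,d\pi$ and $\rho$ are continuous under weak convergence. We may therefore assume that $\pi$ has finite support.

### C.1 Single-Record Expansion

Fix also the label $y$, and omit it from the notation.

**Lemma C.1.** *Let $s>1$. Suppose that either $x_0=0$ and $r=\sqrt{s^2-1}$, or $x_0\in B^d$ and $r=s-1$. There are tensors $A_k$ with $\sum_{k\ge0}\|A_k\|\le e^\epsilon-1$ such that*
$$\Big|f(x_0+ru)-f(x_0)-\sum_k\langle A_k,u^{\otimes k}\rangle\Big|\le2\delta\qquad\text{for all }u\in B^d.$$

*Proof.* **Splitting the noise.** In the first case put $s_0=b=1$. In the second put $s_0=\sqrt s$ and $b=\sqrt{1-1/s}$. In both cases,
$$\|x_0\|^2/s_0^2+b^2\le1,\qquad r=b\sqrt{s^2-s_0^2}.$$
Let $X^0$ be the feature matrix with $x_0$ in row $i$. Write $sZ=s_0Z_1+\sqrt{s^2-s_0^2}\,Z_2$ with independent standard Gaussian matrices, and set
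$$V=(MX^0/s_0+Z_1,\ R),\qquad U=bW.$$
The release at $x_0+ru$ is a fixed function of $(V,\,Uu^\top+Z_2)$. Thus $f(x_0+ru)=\mathbb E\,\tilde\psi(V,Uu^\top+Z_2)$ for a $[0,1]$-valued function $\tilde\psi$ that does not depend on $u$.

**Using an orthogonal coordinate.** Append a zero column to $X^0/s_0$. Obtain a neighboring dataset by changing entry $i$ of that column to $b$. Both datasets lie in $(B^{d+1})^n$. Their releases at level one are $(V,g)$ and $(V,U+g)$, where $g\sim\mathcal N(0,I_T)$ is independent of everything else. The density of the second with respect to the first is
$$\ell(v,z)=\mathbb E\big[e^{\langle U,z\rangle-\|U\|^2/2}\,\big|\,V=v\big].$$
Privacy gives $\mathbb E(\ell-e^\epsilon)_+\le\delta$ and $\mathbb E(e^{-\epsilon}-\ell)_+\le\delta$ under the law of $(V,g)$. Let $1+h$ be $\ell$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then
$$\|h\|_{L^2}\le e^\epsilon-1,\qquad \|\ell-1-h\|_{L^1}\le2\delta.\tag{2}$$

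**Transferring to direction $u$.** Put $g_u=Z_2u+\sqrt{1-\|u\|^2}\,g$. This vector is standard Gaussian and independent of $(U,V)$. Averaging $e^{\langle U,g_u\rangle-\|U\|^2/2}$ over $g$ gives the density of the shift $Z_2\mapsto Z_2+Uu^\top$. Hence
$$f(x_0+ru)=\mathbb E[\tilde\psi(V,Z_2)\,\ell(V,g_u)].$$
By (2), $f(x_0+ru)-f(x_0)$ is within $2\delta$ of $\mathbb E[\tilde\psi(V,Z_2)\,h(V,g_u)]$.

Decompose $h(v,\cdot)=\sum_kh_k(v,\cdot)$ by Hermite degree, and let $H_{k,u}=\mathbb E[h_k(V,g_u)\mid V,Z_2]$. If $g_u$ and $g_{u'}$ are formed with independent copies of $g$, their cross-covariance is $\langle u,u'\rangle I_T$. Mehler's formula gives
$$\mathbb E[H_{k,u}H_{j,u'}]=\mathbf 1[j=k]\,\|h_k\|_{L^2}^2\,\langle u,u'\rangle^k .$$
So the spaces $\mathcal S_k=\mathrm{span}\{H_{k,u}:u\in B^d\}$ are mutually orthogonal. Moreover, $u^{\otimes k}\mapsto H_{k,u}$ extends to a linear map on symmetric tensors, of norm $\|h_k\|_{L^2}$.

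Let $\psi_k$ be the projection of $\tilde\psi(V,Z_2)$ on $\mathcal S_k$. Then $\mathbb E[\tilde\psi H_{k,u}]=\langle A_k,u^{\otimes k}\rangle$ for a tensor with $\|A_k\|\le\|\psi_k\|_{L^2}\|h_k\|_{L^2}$. By Cauchy–Schwarz, $\sum_k\|A_k\|\le\|h\|_{L^2}$. ∎

Under $\mu$-GDP, each neighboring pair is a post-processing of $(\mathcal N(0,1),\mathcal N(\mu,1))$ [5]. Thus $\|\ell-1\|_{L^2}\le(e^{\mu^2}-1)^{1/2}\le e^\mu-1$ for $\mu\le1$, and no clipping is needed. The same quantity bounds the TV distance between neighbors. With the next two subsections, this proves Remark 3.2.

### C.2 Proof of Part (a)

Let $F(t)=\int f(tx,y)\,d\pi$, so that $|F|\le1$. Put $r=\sqrt{s^2-1}$ and suppose $|t|\le r/\sqrt2$. For each label, apply Lemma C.1 with $x_0=0$ and $u=tx/r$.

Privacy gives $|f(0,y)-f(0,1)|\le e^\epsilon-1+\delta$, and the constant $f(0,1)$ integrates to zero. Since $|\pi|$ has mass at most two,
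$$|F(t)|\le(e^\epsilon-1)\sum_y\Big(|m_{0,y}|+\sup_k2^{-k/2}\|m_{k,y}\|\Big)+6\delta.$$
Each term in the parentheses is at most $\sqrt2\rho_y$, and $\sum_y\rho_y\le\omega$. Also $2\sqrt2(e^\epsilon-1)\le5\epsilon$. Therefore
$$|F(t)|\le5\epsilon\omega+6\delta\qquad\text{for }|t|\le\sqrt{(s^2-1)/2}.\tag{3}$$
If $s\ge\sqrt3$, take $t=1$ and use (1). ∎

### C.3 Proof of Part (b)

We propagate (3) to $t=1$. Put $a=(s-1)/36$ and
$$E_j=\delta+\sup_{t\in[(j-1)a,\,ja]}|F(t)|.$$
By (3), $E_0\le7(\omega+\delta)$.

Suppose $0\le ja\le1$. For each $(x,y)$ in the support of $\pi$, apply Lemma C.1 with $x_0=jax$, $r=s-1$ and $u=\zeta x$. Integrating shows that, for $\zeta\in[-1,1]$, $F(ja+(s-1)\zeta)$ is within $4\delta$ of a power series $G(\zeta)$. Its coefficients have absolute sum at most $1+2(e-1)<5$.

The degree-$k$ Taylor polynomial $p$ of $G$ satisfies $|G-p|\le36^{-k}$ on $[-1/36,1/36]$. Hence $|p|\le4E_j+36^{-k}$ on $[-1/36,0]$. By the extremal property of Chebyshev polynomials, the maximum of $|p|$ on $[0,1/36]$ is at most $(3+\sqrt8)^k\le6^k$ times this bound. It follows that
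$$E_{j+1}\le9\cdot6^kE_j+2\cdot6^{-k}\qquad\text{for all }k\ge0.$$

If $0<E_j\le1$, choose $k$ with $6^k\le E_j^{-1/2}<6^{k+1}$. This gives $E_{j+1}\le21\sqrt{E_j}$, an inequality that is trivial if $E_j>1$. After $\lceil1/a\rceil$ steps we obtain $|F(1)|\le441E_0^\theta$. Now use (1). ∎

### C.4 Proof of Part (c)

We may assume $\delta\le0.01$. Fix the label $y$ of record $i$, and write $\pi_y$ for the restriction of $\pi$ to that label.

**Bounding the weights.** Let $L=\sqrt{2\ln(2T/\delta)}$, so that $\Pr(\|g\|_\infty>L)\le\delta$. Privacy in an extra coordinate gives $\Pr(\|W+g\|_\infty>L)\le(e+1)\delta$. Given $\|W\|_\infty>L$, this event has probability at least $1/2$. Hence $\Pr(\|W\|_\infty>L)\le8\delta$.

Condition on $\|W\|_\infty\le L$. This changes $f$ by at most $8\delta$ and keeps the rows independent. Let $p_x=\bigotimes_tp_{t,x}$ be the resulting law of the release when record $i$ has feature $x\in B^d$.

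**Reducing to a few rows.** Privacy gives $\mathrm{TV}(p_x,p_0)\le1-e^{-1}+17\delta<0.9$. Put $a_t=\sqrt{p_{t,0}}$, $v_t=\sqrt{p_{t,x}}-a_t$ and $h_t^2=\int v_t^2$. The Hellinger affinity $\prod_t(1-h_t^2/2)$ is at least $1-\mathrm{TV}\ge0.1$, so $\sum_th_t^2\le5$.

For complex $\zeta$,
$$p_{t,0}+\zeta(p_{t,x}-p_{t,0})=(a_t+\zeta v_t)^2+(\zeta-\zeta^2)v_t^2.$$
Since $2\int a_tv_t=-h_t^2$, the $L^1$ norm of this expression is at most $1+12h_t^2$ when $|\zeta|=2$. Consequently the polynomial
$$\sum_j\zeta^jD_j(x):=\bigotimes_t\big(p_{t,0}+\zeta(p_{t,x}-p_{t,0})\big)$$
has norm at most $e^{60}$ on that circle. Cauchy's estimate gives $\|D_j(x)\|_1\le e^{60}2^{-j}$. Setting $\zeta=1$, we get
$$\Big\|p_x-\sum_{j\le l}D_j(x)\Big\|_1\le e^{60}2^{-l}.$$

**Bounding the remaining terms.** The sum $\sum_{j\le l}D_j(x)$ is a signed sum, with signs independent of $x$, of at most $(3T)^l$ measures of the form
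$$q_{S,x}=\bigotimes_{t\in S}p_{t,x}\otimes\bigotimes_{t\notin S}p_{t,0},\qquad |S|\le l.$$
Given $(M,R)$, the measure $q_{S,x}$ is a Gaussian shifted by $W_Sx^\top$. Here $W_S$ is $W$ with its entries outside $S$ set to zero, so $\|W_S\|^2\le lL^2$.

Bounding $L^1$ by $L^2$ under the unshifted Gaussian gives
$$\Big\|\int q_{S,x}\,d\pi_y\Big\|_1^2\le\sum_k\frac{(lL^2)^k}{k!}\|m_{k,y}\|^2\le2e^{2lL^2}\rho_y^2.$$
Since $e^{lL^2}=(2T/\delta)^{2l}$, summing over labels yields
$$\Big|\int f\,d\pi\Big|\le16\delta+2e^{60}2^{-l}+\sqrt2\,(3T/\delta)^{3l}\omega.$$
Now use (1). ∎

## Appendix D. Proofs of Theorem 3.4 and the Corollaries

### D.1 A Common Estimator

Let $\phi$ map $\mathcal Z$ into the unit ball of a Hilbert space. Put $\phi(P)=\sum_zP(z)\phi(z)$ and $q_z(P)=\langle\phi(z),\phi(P)\rangle$.

Suppose $|\hat q_z-q_z(P)|\le\tau^2/4$ for all $z$. A distribution $\hat P$ minimizing $\max_z|\hat q_z-q_z(\hat P)|$ then satisfies
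$$\|\phi(\hat P)-\phi(P)\|^2=\sum_z(\hat P-P)(z)\,\big(q_z(\hat P)-q_z(P)\big)\le\tau^2.\tag{4}$$

For (i) and (ii), take
$$\phi(z)=\mathbb E\,\varphi(\Phi(z)),\qquad \varphi(x,y)=e_y\otimes\big(2^{-(k+1)/2}x^{\otimes k}\big)_{k\ge0}.$$
Then (4) says that $\rho(\Phi\hat P,\Phi P)\le\tau$. Running the original scheme on fresh samples from $\hat P$ reproduces its release within $\beta/2$. It remains to estimate all the $q_z(P)$ with failure probability at most $\beta/2$.

### D.2 The Local Protocol

A user holding $z'$ draws a standard Gaussian $G$ in the finite-dimensional span of $\phi(\mathcal Z)$. The user sends $G$ and a sign $b$ with
$$\mathbb E[b\mid G]=\lambda\|\phi(z')\|\operatorname{sign}\langle G,\phi(z')\rangle,\qquad\lambda=\tanh(\epsilon/2).$$
This is $\epsilon$-DP, and $\mathbb E[bG]=\lambda\sqrt{2/\pi}\,\phi(z')$.

Hence $\lambda^{-1}\sqrt{\pi/2}\,b\langle G,\phi(z)\rangle$ is unbiased for $q_z(P)$ and is sub-Gaussian with scale $O(1/\epsilon)$. Averaging over users and taking a union bound over $z$ proves (i).

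### D.3 The Unmixed Scheme

Let $k=\lceil2\log_2(8/\tau^2)\rceil$ and use the weight $s\sqrt k$. After division by $s$, the released features are i.i.d. copies of $Y=\sqrt k\,x+\mathcal N(0,I_d)$. The released labels are $R=e_y+\mathcal N(0,I_K)$.

**Accuracy.** Write $\langle\phi(z),\varphi(x,y)\rangle=\sum_j\langle A_{j,y},x^{\otimes j}\rangle$, where the tensors are symmetric and $\sum_{j,y}2^{j+1}\|A_{j,y}\|^2\le1$. The terms with $j>k$ contribute at most $\tau^2/8$. With $\mathrm{He}_j$ denoting the Hermite tensors, put
$$F_y(Y)=\sum_{j\le k}k^{-j/2}\langle A_{j,y},\mathrm{He}_j(Y)\rangle.$$
Since $\mathbb E[\mathrm{He}_j(Y)\mid x]=(\sqrt k\,x)^{\otimes j}$, the statistic $\sum_yR_yF_y(Y)$ estimates $q_z(P)$ with bias at most $\tau^2/8$.

Under a centered standard Gaussian, $\|F_y\|_{L^2}^2=\sum_{j\le k}j!\,k^{-j}\|A_{j,y}\|^2\le\sum_j\|A_{j,y}\|^2$. Cauchy–Schwarz and Gaussian hypercontractivity give
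$$\mathbb E F_y(Y)^2\le e^{k/2}\|F_y\|_{L^4}^2\le e^{k/2}3^k\|F_y\|_{L^2}^2.$$
Given the record, $R$ is independent of $Y$ and $\mathbb E[RR^\top]\preceq2I$. So the statistic has second moment at most $5^k$. Median-of-means with $T=\lceil C5^k\tau^{-4}\log(2|\mathcal Z|/\beta)\rceil$ gives the required accuracy for all $z$.

**Privacy.** On the subsample, the level-one release is a Gaussian mechanism with squared sensitivity at most $\Lambda^2=4s^2k+2$. It is $(\epsilon_0,N^{-a})$-DP with
$$\epsilon_0=\Lambda^2/2+\Lambda\sqrt{2a\ln N}\le(a+\tfrac12)\Lambda^2+\tfrac12\ln N.$$
By subsampling, it suffices that $\sqrt N\ge Te^{(a+1/2)\Lambda^2}/\epsilon$. This proves (ii).

### D.4 The Converse

Let $\ell_{j,z}\le e$ be the density of the $j$th message on input $z$, relative to its law on a fixed input. Any public coins are included in the underlying probability space. Define
$$\phi(z)=(e\sqrt N)^{-1}(\ell_{j,z})_{j\le N}$$
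in the direct sum of the corresponding $L^2$ spaces. By a hybrid argument and Cauchy–Schwarz, the transcripts under $P$ and $\hat P$ are within TV distance $(eN/2)\|\phi(P)-\phi(\hat P)\|$.

Use $\phi$ as the encoder, with $T=K=1$ and all weights equal to $c\epsilon/\sqrt{\ln(2/\delta)}$. This is an $(\epsilon,\delta)$-DP Gaussian mechanism for the mean. By Hoeffding's inequality and Gaussian tails, polynomially many records estimate every $q_z(P)$ to within $\tau^2/4$, for $\tau=\beta/(eN)$. Apply (4) and run the protocol on samples from $\hat P$. This completes the proof of Theorem 3.4. ∎

### D.5 Proof of Corollary 3.3

Draw $j$ uniformly from $\{0,\dots,2k-1\}$ and set $x=\cos(\pi j/k)$. Let the label be $(-1)^j$ under $P$ and $-(-1)^j$ under $Q$. Discrete Fourier orthogonality gives $m_{l,y}=0$ for $l<k$, and $|m_{l,y}|\le1$ for all $l$. Hence $\omega\le2^{1-k/2}$.

Use the points $x/\sqrt3$. Their release at level one is a rescaling of the release of $x$ at level $\sqrt3$. The errors of any classifier under the two labelings sum to one, so success requires $\Delta_{\sqrt3}\ge1/2$. Theorem 3.1(a) gives $1/2\le10n\epsilon2^{-k/2}+1/4$. ∎

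### D.6 Proof of Corollary 3.5

We use Theorem 1 of Dagan and Feldman [8] with $r=1/2$. It states that, for $D\ge\gamma^{-11/5}$, a non-interactive $1$-local learner with expected error at most $1/2-\sqrt\gamma$ on all margin-$\gamma$ distributions on $\{\pm1\}^D$ needs $\exp(\Omega(\gamma^{-1/5}))$ users.

Theorem 3.4(i), with local privacy parameter one, turns the mixup learner into a local learner with expected error at most $1/4$ and $O(D\tau^{-4})$ users. Thus $\log(1/\tau)\ge c\gamma^{-1/5}$ for small $\gamma$. Substitute the values of $\tau$ from the table. ∎

## Appendix E. Proof of Theorem 4.1

### E.1 Reducing to a Vote

**Lemma E.1 (cf. [18]).** *For $n_1=\lceil Cn_0^2/\beta^2\rceil$ there is a random function $\chi:\mathcal Z^{n_1}\to\mathcal O$ with the following property. For every $P$, the randomness defining $\chi$ also determines a variable $o^*$ with law $\mathcal A(P^{n_0})$, and $\Pr(\chi(S)\ne o^*)\le\beta/16$ for an independent sample $S\sim P^{n_1}$.*

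*Proof.* Write $\delta_0=c\beta^2/n_0$. Let $p_S$ be the output law of $\mathcal A$ on a random $n_0$-subsample of $S$. This mechanism is $(\epsilon',\delta')$-DP with $\epsilon'=2n_0/n_1$ and $\delta'=n_0\delta_0/n_1$.

For numbers $p\ge p'\ge0$,
$$(\sqrt p-\sqrt{p'})^2\le(e^{\epsilon'/2}-1)^2p'+(p-e^{\epsilon'}p')_+ .$$
So changing one record moves $\sqrt{p_S}$ by at most $2\epsilon'^2+2\delta'$ in squared norm. For independent $S,S'$, the Efron–Stein inequality gives
$$\mathbb E\|\sqrt{p_S}-\sqrt{p_{S'}}\|^2\le8n_0^2/n_1+2n_0\delta_0\le(\beta/32)^2.$$
Let $\bar p=\mathbb Ep_S$, which is the law $\mathcal A(P^{n_0})$. By convexity, $\mathbb E\,\mathrm{TV}(p_S,\bar p)\le\beta/32$.

Draw i.i.d. exponential variables $(E_o)_{o\in\mathcal O}$ and let $o(p)=\arg\min_oE_o/p(o)$. This has law $p$. Both $o(p)$ and $o(p')$ equal a given $o$ with probability at least $\min(p(o),p'(o))/\sum_{o'}\max(p(o'),p'(o'))$. They therefore differ with probability at most $2\,\mathrm{TV}(p,p')$. Take $\chi(S)=o(p_S)$ and $o^*=o(\bar p)$. ∎

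### E.2 Matrices That Recognize One Input

Add three *anchor* symbols $1,2,3$ to $\mathcal Z$. Choose distinct unit vectors $u_a\in\mathbb R^2$, one for each symbol, with two properties.

- Different unordered pairs of distinct symbols have different inner products.
- The matrices $u_ju_j^\top$, $j=1,2,3$, form a basis of the symmetric matrices, and $I_2$ is a strictly positive combination of them.

A generic choice with the anchors near the angles $0,\pi/3,2\pi/3$ has both properties.

The encoder maps $z$ to $u_z$ with probability $1/2$ and to each anchor vector with probability $1/6$. Divide the records into groups of size $n_2=\lceil Cn_1\rceil$. The symbols in a group form a word. Call it *valid* if it contains all three anchors and at least $n_1$ data symbols. A group is invalid with probability at most $\beta/16$.

Let $\mathcal V$ be the set of valid words. Extend $\chi$ to $\mathcal V$ by applying it to the first $n_1$ data symbols. Given validity, these symbols are i.i.d. from $P$. Let $X_v\in\mathbb R^{n_2\times2}$ be the feature matrix of a word $v$.

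**Lemma E.2.** *There are matrices $M_v\in\mathbb R^{2\times n_2}$, $v\in\mathcal V$, and a number $\eta\in(0,1)$ such that $M_vX_v=I_2$ and the following holds. For every $d$ and $X\in(B^d)^{n_2}$, all $v$ satisfy $\|M_vX\|\le\sqrt2$, and at most one satisfies $\|M_vX\|>\sqrt2-\eta$.*

*Proof.* There is a positive diagonal matrix $D$ with $X_v^\top DX_v=I_2$. To obtain it, single out one occurrence of each anchor, give all other positions a small weight, and solve for the three remaining weights. Taking traces gives $\operatorname{tr}D=2$.

Put $M_v=X_v^\top D$. The matrix $D^{1/2}X_v$ has orthonormal columns, so
$$\|M_vX\|^2\le\|D^{1/2}X\|^2\le2.$$
Equality forces $X=X_vB$ for some matrix $B$, with every row of $X$ a unit vector. The anchor rows then give $u_j^\top(BB^\top-I_2)u_j=0$ for $j=1,2,3$. Hence $BB^\top=I_2$ and $XX^\top=X_vX_v^\top$.

This Gram matrix determines $v$. Each entry other than $1$ identifies an unordered pair of symbols. Since $v$ has at least three distinct symbols, the pairs in row $i$ have only $v_i$ in common. So no $X$ attains equality for two words.

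Finally, $\|M_vX\|$ is a continuous function of $XX^\top$. Over all $d$, these Gram matrices form the compact set $\{G\succeq0:G_{ii}\le1\}$. As $\mathcal V$ is finite, a uniform gap $\eta$ exists. ∎

### E.3 The Mixing Law

Set $\lambda=1+4\ln(4/\delta)/\epsilon$ and $\mu^2=\epsilon/(4\lambda)$. Choose $t$ so that $|\mathcal V|^2e^{-\eta t}\le1/16$. Let $J$ be a large integer, chosen last.

Draw $\chi$ once, and put $\mathcal V_o=\chi^{-1}(o)$. Use $\Gamma=\lceil C\mu^{-2}\log(2|\mathcal O|/\beta)\rceil$ groups, so that $n=n_2\Gamma$ is as stated in the theorem.

For each group and each $o\in\mathcal O$, create $J$ independent blocks of two rows, supported on the columns of that group. For each $v\in\mathcal V_o$, a block equals $\sqrt t\,M_v$ with probability $\mu e^{-t}/\sqrt J$. Otherwise it is zero. There is no side output.

### E.4 Privacy

Fix $\chi$ and one group with arbitrary features $X\in(B^d)^{n_2}$. Write $e_A(Y)=\exp(\langle A,Y\rangle-\|A\|^2/2)$, and let $\mathbb E_0$ denote expectation under pure noise. A released block of type $o$ has likelihood ratio $1+\Lambda_o/\sqrt J$ against pure noise, where
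$$\Lambda_o=\mu e^{-t}\sum_{v\in\mathcal V_o}\big(e_{\sqrt tM_vX}-1\big).$$
We have $\mathbb E_0\Lambda_o=0$ and $\mathbb E_0[e_Ae_{A'}]=e^{\langle A,A'\rangle}$. By Lemma E.2, $\langle M_vX,M_{v'}X\rangle\le2-\eta$ for all but at most one ordered pair $(v,v')$. Hence
$$\sum_o\mathbb E_0\Lambda_o^2=\mu^2e^{-2t}\sum_o\sum_{v,v'\in\mathcal V_o}\big(e^{t\langle M_vX,M_{v'}X\rangle}-1\big)\le\tfrac{17}{16}\mu^2.$$

For fixed $t$, the variables $\Lambda_o$ are bounded below and have bounded moments of every order, uniformly in $X$, $d$ and $\chi$. For $p\in\{\lambda,1-\lambda\}$, Taylor's theorem therefore gives, uniformly,
$$\mathbb E_0\big(1+\Lambda_o/\sqrt J\big)^p=1+\frac{\lambda(\lambda-1)}{2J}\,\mathbb E_0\Lambda_o^2+O(J^{-3/2}).$$

Multiply over all blocks of the group. For large $J$, both order-$\lambda$ Rényi divergences between its release and pure noise are at most $\lambda\mu^2=\epsilon/4$. By Rényi conversion, the two are $(\epsilon/2,\delta/4)$-indistinguishable. Any two inputs to the group thus give $(\epsilon,\delta)$-indistinguishable releases.

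Given $\chi$, the groups are released independently and each record belongs to one group. Averaging over $\chi$ shows that the scheme is $(\epsilon,\delta)$-private in every dimension.

### E.5 Decoding

Now take $d=2$, and condition on $\chi$ and all the encoded words. From a group's released blocks $Y_{o,1},\dots,Y_{o,J}$, compute
$$S_o=\frac{e^{-t}}{\sqrt J}\sum_{j=1}^J\big(e_{\sqrt tI_2}(Y_{o,j})-1\big).$$
Its mean is
$$\mathbb ES_o=\mu e^{-2t}\sum_{v\in\mathcal V_o}\big(e^{t\langle I_2,M_vX\rangle}-1\big).$$
By Lemma E.2, this always lies in $[-\mu/16,\,17\mu/16]$. If the group has a valid word $v$, it is within $\mu/16$ of $\mu\mathbf 1[\chi(v)=o]$.

The decoder sums $S_o$ over the groups and outputs the maximizing $o$. Suppose at least three quarters of the groups are valid and vote for $o^*$. The total for $o^*$ then has mean at least $11\mu\Gamma/16$, and every other total has mean at most $5\mu\Gamma/16$.

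As $J\to\infty$, Lyapunov's central limit theorem shows that each centered total converges to $\mathcal N(0,\Gamma(1-e^{-2t}))$. By a union bound and the choice of $\Gamma$, the decoder returns $o^*$ with probability at least $1-\beta/2$ for large $J$. There are finitely many choices of $\chi$ and of the words, so one $J$ serves for all of them.

Finally, remove the conditioning. Each group is invalid or votes against $o^*$ with probability at most $\beta/8$. By Markov's inequality, more than a quarter of the groups do so with probability at most $\beta/2$. The output thus equals $o^*$ with probability at least $1-\beta$, and $o^*$ has law $\mathcal A(P^{n_0})$. ∎

## Appendix F. Proof of Proposition 5.1

Normalize the clipping bound to one. Let the first dataset consist of $n$ records of one class, all with feature $e_1$. The second adds a record of that class with feature $e_2$, and the sampling rates are unchanged. Multiply the released features by $m$.

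The first coordinate of a row is $\mathcal N(0,\sigma_x^2)$ if the class is inactive. If it is active, an independent $\mathrm{Bin}(n,m/(np))$ count is added. Thresholding at $m/(2p)$ identifies the active rows exactly, with probability tending to one. Their number $A$ satisfies $A/n\to p$.

Sum the second coordinates over these rows and divide by $\sigma_x\sqrt A$. For the first dataset the result is standard normal. The added record contributes a further
$$\frac{\mathrm{Bin}(A,m/(np))}{\sigma_x\sqrt A},$$
which converges in probability to $\nu/(\sigma_x\sqrt p)$. Since GDP is preserved by post-processing, the claim follows. ∎
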